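\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\Cv}{\mathcal C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\KK}{\mathcal K_{\mathcal M}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title{Linear termination of the ball-proximal point method\\ on symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian ball-proximal point method minimizes a convex function on a Hadamard manifold over successive balls of radius $t$. It is known to reach a minimizer at distance $d_0$ within $\lceil d_0^2/t^2\rceil$ iterations, and within $O(1+d_0/t)$ iterations in a Euclidean space of fixed dimension. We ask whether the number of iterations on a fixed curved manifold is linear or quadratic in $d_0$. On every symmetric Hadamard manifold, of any rank, we prove the bound $1+Cd_0/\min\{t,t^2\}$, where $C$ depends only on the manifold. This covers the cone of positive definite matrices. On every nonflat symmetric space the bound has the exact worst-case order in both $d_0$ and $t$, once $d_0$ exceeds a constant multiple of $\max\{t,\ln(e/t)\}$. The proof rests on a local-to-global principle for descent curves. We also show that a cocompact isometry group is not enough: on the universal cover of a closed nonpositively curved three-manifold, the quadratic bound is attained up to a constant factor for all $t\ge1$.
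\end{abstract}

\noindent{\bf Keywords:} ball-proximal point method, finite termination, symmetric spaces, self-contracted curves, graph manifolds.

\medskip
\noindent{\bf AMS subject classification:} 90C25, 90C60, 53C35, 53C23.

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p)
\end{equation}
on a Hadamard manifold $\M$, for a proper, lower semicontinuous, geodesically convex function $f$ with nonempty solution set $\Omega^*$. The manifolds most often met in applications are symmetric spaces. Examples are the positive definite matrices with the affine-invariant metric, the hyperbolic spaces, the Siegel half-spaces, and their products.

Given radii $t_k>0$ and $p_0\in\operatorname{dom}f$, the \emph{Riemannian ball-proximal point method} (RB-PPM) computes
\begin{equation}\label{eq:method}
p_{k+1}\in\arg\min\{f(q):\ d(p_k,q)\le t_k\}.
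\end{equation}
In Euclidean space this iteration appears in \cite[Appendix A]{Carmon} and was developed in \cite{GLRR}. Babu, Ferreira, Prudente, Yao and Zhao \cite{BFPYZ} introduced it on Hadamard manifolds and proved finite termination for constant radii. Write $d_0:=\dist(p_0,\Omega^*)$. Let $\KK(D,t)$ be the largest number of iterations that RB-PPM with $t_k\equiv t$ needs to reach $\Omega^*$, over all $f$ and $p_0$ with $d_0\le D$. Then
\begin{equation}\label{eq:known}
\lceil D/t\rceil\ \le\ \KK(D,t)\ \le\ \lceil D^2/t^2\rceil .
\end{equation}
The lower bound is trivial and the upper bound is the result of \cite{BFPYZ}.

Richt\'arik and Li \cite{RL} have since shown that in $\R^n$ the lower bound gives the right order for each fixed $n$, while the upper bound is asymptotically sharp if $n$ may grow. Their linear bound uses the fact that the iterates are self-contracted, and that a self-contracted curve in $\R^n$ has length at most $C_n$ times its diameter \cite{MP,DDDL}. This fact fails in negative curvature. An arc of a horocycle in the hyperbolic plane is self-contracted, and its length is exponential in its diameter. Bounded self-contracted curves on manifolds do have finite length \cite{DDDR}, but the quantitative estimate of Ohta \cite{Ohta} involves the volume of a neighbourhood of the curve, and volumes grow exponentially. To our knowledge, \eqref{eq:known} is the best published bound for large $D$ on the positive definite matrices.

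The purpose of this paper is to decide whether $\KK(D,t)$ is linear or quadratic in $D$ when the manifold is fixed. Our results are the following.

\begin{itemize}
\item On every symmetric Hadamard manifold, if $t_k\ge\tau$, the radii used before the last step add up to at most $C\max\{1,1/\tau\}\,d_0$ (Theorem~\ref{thm:upper}). For $t_k\equiv t\ge1$, RB-PPM is therefore within a constant factor of walking straight to the nearest minimizer.

\item On every nonflat symmetric Hadamard manifold,
\[
\KK(D,t)\asymp\frac{D}{\min\{t,t^2\}}\qquad\text{for all }t>0\text{ and }D\ge C\max\{t,\ln(e/t)\},
\]
with constants depending only on $\M$ (Theorem~\ref{thm:sharp}).

\item There is a closed smooth three-manifold of nonpositive curvature whose universal cover satisfies $\KK(D,t)\ge cD^2/\max\{t,t^2\}$ for $D\ge C\max\{1,t\}$ (Theorem~\ref{thm:flip}). Thus no bounds on the dimension, the curvature and its derivatives imply linear termination.
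\end{itemize}

The main tool is Theorem~\ref{thm:ltg}. It says that if the ratio of length to chord of a descent curve in a symmetric space is much larger than $\Lambda$, then this ratio exceeds $\Lambda$ on a subarc whose chord is only $O(\ln\Lambda)$. The closest result we know is the local-to-global principle of Kapovich, Leeb and Porti \cite{KLP} for Morse quasigeodesics. Their principle requires the chords to stay away from the walls of the Weyl chambers. The iterates of RB-PPM satisfy no such condition, and we use the convex hull of the remaining trajectory in its place.

Section~\ref{sec:notation} fixes notation and collects three lemmas on symmetric spaces. Section~\ref{sec:descent} bounds the length of descent curves. Section~\ref{sec:complexity} contains the upper and lower bounds for RB-PPM, and Section~\ref{sec:final} lists some open questions.

\section{Notation and terminology}\label{sec:notation}

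We recall some standard facts on Hadamard manifolds; see \cite{BH,Eberlein}. The geodesic segment from $p$ to $q$ is $[p,q]$, and $\log_p$ is the inverse of $\exp_p$. For a point or a set $S$, we put $\B(S,h):=\{q:\dist(q,S)\le h\}$. We write $x_+:=\max\{x,0\}$.

The distance $d$ is jointly convex. Hence the distance to a convex set is a convex function, and the distance between two asymptotic unit speed rays is nonincreasing. A closed, connected, locally convex set is convex, and a locally convex function on a convex set is convex. Triangle comparison gives
\begin{equation}\label{eq:log}
\|\log_px-\log_py\|\le d(x,y).
\end{equation}
By \eqref{eq:log}, the gradient of $d^2(x,\cdot)-d^2(a,\cdot)$ has norm at most $2d(a,x)$. This yields the quadruple inequality
\begin{equation}\label{eq:quad}
\bigl|\,[d^2(x,y)-d^2(a,y)]-[d^2(x,z)-d^2(a,z)]\,\bigr|\le2\,d(a,x)\,d(y,z).
\end{equation}

The letters $C$ and $c$ denote positive constants that depend only on $\M$ and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$.

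\subsection{Symmetric spaces}

In this subsection $\M$ is a symmetric space of noncompact type and rank $r$, and $G$ is the identity component of its isometry group. The background can be found in \cite{Eberlein,Helgason}. A base point $o$ gives a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ with $\mathfrak p=T_o\M$. We extend the metric to an inner product on $\mathfrak g$ for which $\ad\mathfrak p$ is symmetric and $\ad\mathfrak k$ is skew.

The Weyl chambers at infinity form a compact manifold. Every maximal flat has the same number $w$ of chambers in its ideal boundary, and we call it \emph{asymptotic} to each of them. Any given chamber is opposite to at least one of these $w$ chambers. Opposition is an open condition. Two opposite chambers $\fc,\fc'$ determine a unique maximal flat $F(\fc,\fc')$ asymptotic to both, and it depends continuously on them. The group $G$ is transitive on pointed maximal flats.

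A point $o$ and a chamber $\fc$ determine a maximal abelian subspace $\fa\subset\mathfrak p$ and a closed Weyl chamber $\fa^+\subset\fa$. The convex sector $V(o,\fc):=e^{\fa^+}o$ is the union of the rays from $o$ to $\fc$. Let $N\subset G$ be generated by the positive root spaces. By the Iwasawa decomposition, each $x\in\M$ is uniquely of the form
\[
x=ne^{\pi(x)}o,\qquad n\in N,\quad\pi(x)\in\fa .
\]
The map $\pi:\M\to\fa$ is $1$-Lipschitz. Each map $X\mapsto ne^Xo$ is an isometric embedding of $\fa$, and their images are exactly the maximal flats asymptotic to $\fc$. Since $N$ fixes $\fc$ pointwise,
\begin{equation}\label{eq:asym}
d(ne^Xo,e^Xo)\le d(no,o),\qquad n\in N,\ X\in\fa^+ .
\end{equation}
Let $\kappa$ be the largest norm of a root, and let $H_*\in\fa^+$ be the vector on which all simple roots equal $1$.

The three lemmas below are quantitative forms of classical facts. The first is a coarse version of a covering property of apartments in Euclidean buildings.

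\begin{lemma}\label{le:cover}
There is $R_0>0$ such that every maximal flat $F$ has the following properties.
\begin{enumerate}
\item For each chamber $\fc$, the flat $F$ is covered by the $R_0$-neighbourhoods of at most $w$ maximal flats asymptotic to $\fc$.
\item For each $a\in\M$, the flat $F$ is covered by the sets $\B(V(a,\fc'),2R_0)$, where $\fc'$ runs over the $w$ chambers of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x\in F$. For a chamber $\fc$, take the minimum of $\dist(x,F(\fc,\fc'))$ over the chambers $\fc'$ of $F$ opposite to $\fc$. This is a finite, upper semicontinuous function of $\fc$, so it is bounded by some $R_0$. By transitivity, $R_0$ does not depend on $(x,F)$. This proves (i).

For (ii), let $x\ne a$, let $\zeta$ be the ideal endpoint of the ray from $x$ through $a$, and let $\fc$ be a chamber containing $\zeta$. Choose a chamber $\fc'$ of $F$ and $x'\in F(\fc,\fc')$ with $d(x,x')\le R_0$. The ray from $x'$ to $\zeta$ contains a point $a'\neq x'$ with $d(a,a')\le R_0$. The ray from $a'$ through $x'$ lies in $F(\fc,\fc')$ and ends at a point $\zeta'\in\fc'$. Hence $x'$ is within $R_0$ of the ray from $a$ to $\zeta'$, which lies in $V(a,\fc')$.
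\end{proof}

The second lemma expresses the exponential distortion of the orbits of $N$.

\begin{lemma}\label{le:distort}
The following statements hold.
\begin{enumerate}
\item If $n\in N$, $X\in\fa^+$, $h\ge0$ and $y:=e^{X+hH_*}o$, then $d(ny,y)\le Ce^{\kappa d(no,o)-h}$.
\item If a curve of length at most $\ell$ joins $o$ to $x$ and $\|\pi\|\le q$ along it, then $d(o,x)\le C\bigl(q+\ln(e+\ell)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polar decomposition of $g\in G$ gives $c\,d(go,o)\le\ln\|\Ad g\|\le\kappa\,d(go,o)$. In an orthonormal basis adapted to the root space decomposition, each nonzero entry of $\Ad n-I$ raises the weight by a nonempty sum $\mu$ of positive roots. Put $Y:=X+hH_*$. Conjugation by $e^{-Y}$ multiplies that entry by $e^{-\mu(Y)}\le e^{-h}$. Therefore
\[
d(ny,y)\le C\ln\|\Ad(e^{-Y}ne^Y)\|\le C\|\Ad(e^{-Y}ne^Y)-I\|\le Ce^{\kappa d(no,o)-h}.
\]

For (ii), choose points $x_j=n_je^{\pi(x_j)}o$, $0\le j\le m$, on the curve, with $x_0=o$, $x_m=x$, $d(x_j,x_{j+1})\le1$ and $1\le m\le\ell+1$. Then $d(n_jo,n_{j+1}o)\le2q+1$. Put $h:=\kappa(2q+1)+\ln m$ and $y:=e^{hH_*}o$. By (i), $d(n_jy,n_{j+1}y)\le C/m$, so $d(y,n_my)\le C$. Passing from $o$ to $x$ through $y$, $n_my$ and $n_mo$, we get $d(o,x)\le2h\|H_*\|+C+q$.
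\end{proof}

For $p,z\in\M$, take $p$ as base point and let $S$ be the restriction of $|\ad(\log_pz)|$ to $\mathfrak p=T_p\M$. Thus $S^2$ is minus the Jacobi operator of $\log_pz$. Let $\Hs_p$ be the Hessian of $\frac12d^2(\cdot,z)$ at $p$, and let $P_{pz}$ be parallel transport along $[p,z]$. The Jacobi equation gives
\begin{equation}\label{eq:jacobi}
d(\log_z)_p=P_{pz}\circ\frac{S}{\sinh S},\qquad \Hs_p=S\coth S .
\end{equation}

\begin{lemma}\label{le:smooth}
For every $z\in\M$, the following statements hold.
\begin{enumerate}
\item Along every geodesic $q(\cdot)$ we have $\|(\log_zq)''\|\le C\|q'\|^2$.
\item $\|\Hs_p\|+\|\nabla\Hs_p\|\le C(1+d(p,z))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A Lipschitz function on $\R$ induces a Lipschitz function of symmetric operators in the Frobenius norm. We apply this to $\varphi(x):=x/\sinh x$ and $\psi(x):=x\coth x$.

For (i), let $\|q'\|=1$, take $z$ as base point and put $H:=\log_zq$. The formula for the differential of the exponential gives $e^{-H}(e^H)'=V+W$, where
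\[
V=\frac{\sinh\ad H}{\ad H}H'\in\mathfrak p,\qquad W=-\tanh\bigl(\tfrac12\ad H\bigr)V\in\mathfrak k .
\]
Here $\|V\|=\|q'\|=1$, so $\|W\|\le1$ and $\|H'\|\le1$. The geodesic equation is $V'+[W,V]=0$, whence $\|V'\|\le C$. Differentiating $H'=\varphi(\ad H)V$ proves (i).

For (ii), \eqref{eq:jacobi} gives $\|\Hs_p\|\le1+\kappa d(p,z)$. The curvature tensor is parallel. So in a parallel frame along a unit speed geodesic $q$ through $p$, we have $\Hs=\psi(\ad H)|_{\mathfrak p}$, where now $H$ represents $\log_qz$. Since $H'=-\Hs q'$, it follows that $\|\Hs'\|\le C\|\Hs\|$.
\end{proof}

\section{Descent curves}\label{sec:descent}

In this section we isolate the property of the trajectories of RB-PPM that we need, and we bound the length of the curves that have it. Section~\ref{sec:large} reduces the problem to arcs of logarithmic diameter, and Section~\ref{sec:small} treats those arcs.

\begin{definition}
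Let $\gamma:[0,L]\to\M$ be parametrized by arclength, and let $\Cv_s$ be the closed convex hull of $\gamma([s,L])$. We call $\gamma$ a \emph{descent curve} if $d(\gamma(\cdot),z)$ is nonincreasing on $[0,s]$ for every $s$ and every $z\in\Cv_s$. A \emph{$\tau$-polygon} is a piecewise geodesic descent curve whose edges, except possibly the first and the last, have length at least $\tau$.
\end{definition}

Both classes are closed under taking subarcs. For $I=[u,v]$ we write $|I|:=v-u$, and we call $\delta(I):=d(\gamma(u),\gamma(v))$ the \emph{chord}. By the definition,
\begin{equation}\label{eq:chord}
\gamma(I)\subset\B(\gamma(v),\delta(I)),\qquad\text{and so}\qquad \delta(J)\le2\delta(I)\quad\text{for }J\subset I .
\end{equation}
In particular $\delta(I)>0$ whenever $|I|>0$.

\begin{lemma}\label{le:polygon}
Let $\M$ be any Hadamard manifold, and let $p_0,\dots,p_m$ be iterates of RB-PPM with $p_m\notin\Omega^*$. Then the polygon $p_0\cdots p_m$ is a descent curve with edge lengths $t_0,\dots,t_{m-1}$ and chord at most $2d_0$.
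\end{lemma}
\begin{proof}
For $k<m$ the ball $\B(p_k,t_k)$ misses $\Omega^*$. In that case $f$ has a unique minimizer on the ball, and it lies on the boundary \cite[Section 3.2]{BFPYZ}. So $d(p_k,p_{k+1})=t_k$, and $p_{k+1}$ is the metric projection of $p_k$ onto $S_{k+1}$, where $S_j:=\{f\le f(p_j)\}$. The sets $S_j$ are nested.

If $q$ is the projection of $p$ onto a closed convex set containing $z$, then $d(\cdot,z)$ is nonincreasing along $[p,q]$. Indeed, $d^2(\cdot,z)$ is convex along this segment and has nonpositive derivative at $q$.

Now let $\gamma(s)\in[p_k,p_{k+1}]$ and $h:=d(\gamma(s),p_{k+1})$. Then $\Cv_s\subset S_k\cap\B(S_{k+1},h)$, and $\gamma(s)$ is the projection of $p_k$ onto $\B(S_{k+1},h)$. Applying the observation to $[p_k,\gamma(s)]$ and to the earlier edges shows that $\gamma$ is a descent curve. Applying it to the point $p^*\in\Omega^*$ nearest to $p_0$ gives $d(p_m,p^*)\le d_0$, so $d(p_0,p_m)\le2d_0$.
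\end{proof}

In the rest of this section $\M$ is a symmetric space of noncompact type and rank $r$.

\subsection{A local-to-global principle}\label{sec:large}

The idea is to follow the dimension of the hull $\Cv_s$ as $s$ decreases. Suppose that the hull nearly contains a large flat disc. An arc that barely approaches the points of this disc either is exponentially long or adds a dimension to the disc. The dimension cannot exceed the rank.

A \emph{$k$-disc} of radius $R$ is a closed ball of radius $R$ in a $k$-dimensional affine subspace of a maximal flat. A point is a $0$-disc of any radius, and there are no $(r+1)$-discs.

\begin{definition}
A closed convex set $\Cv$ is \emph{$(k,\varepsilon,\theta)$-thick in $\B(p,\rho)$} if there is a $k$-disc of radius $R\in[\varepsilon\rho,\rho]$ contained in $\B(p,\rho)\cap\B(\Cv,\theta R)$.
\end{definition}

\begin{lemma}\label{le:key}
There is $C_1\ge2$, depending only on $\M$, with the following property. Let $0\le k\le r$, $0<\varepsilon\le1$, $0<\theta\le1/C_1$ and $\varepsilon':=\theta^2\varepsilon^2/2$. Let $\Cv$ be $(k,\varepsilon,\theta)$-thick in $\B(p,\rho)$. Then there is a set $Z\subset\Cv$ of at most $(3/\theta)^r$ points for which the following holds.

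Let $\beta$ be a curve of length $\ell$ in $\B(p,\rho)$ that starts at $a$ and ends at distance $\delta$ from $a$. Suppose that
\begin{equation}\label{eq:hyp}
\ln(e+\ell)\le\varepsilon'\delta,\qquad |d(x,z)-d(a,z)|\le\varepsilon'\delta\quad\text{for all }x\in\beta,\ z\in Z .
\end{equation}
Then every closed convex set $\Cv'\supset\Cv\cup\beta$ is $(k+1,\varepsilon',C_1\theta)$-thick in $\B(a,2\delta)$.
\end{lemma}
\begin{proof}
No constant in this proof depends on $C_1$, which is chosen last. Let $E$ be the disc in the definition of thickness, $R$ its radius, and $F\supset E$ a maximal flat. Take a maximal $\theta R$-separated subset of $E$, and let $Z$ be its projection onto $\Cv$. Then $Z$ has at most $(3/\theta)^r$ points and $E\subset\B(Z,2\theta R)$.

Given $\beta$, put $\sigma:=\theta\varepsilon\delta/2$ and $\lambda:=\sigma/\rho$. From $\delta\le2\rho$, $\varepsilon\rho\le R\le\rho$ and \eqref{eq:hyp} we get
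\begin{equation}\label{eq:scales}
1\le\varepsilon'\delta=\theta\varepsilon\sigma\le\theta\lambda R,\qquad 1\le\sigma\le\theta R,\qquad \lambda\le1,\qquad\lambda R\le\sigma .
\end{equation}
Multiplying the first chain by $\rho$ gives
\begin{equation}\label{eq:scales2}
\rho\le\varepsilon'\delta\rho\le\theta R\sigma .
\end{equation}

\emph{Step 1: part of $E$ lies near one sector.} By Lemma~\ref{le:cover}(ii), there is a chamber $\fc$ of $F$ such that the convex set $E\cap\B(V(a,\fc),2R_0)$ has at least the fraction $1/w$ of the $k$-volume of $E$. By John's ellipsoid theorem, this set contains a $k$-disc $E'$ of radius $c_0R$, with $c_0>0$ depending only on $r$ and $w$.

We use the Iwasawa decomposition for the base point $a$ and the chamber $\fc$. Since $\pi|_F$ is an isometry, $\Delta:=\pi(E')\subset\fa$ is a Euclidean $k$-disc of radius $c_0R$. Let $T\subset\fa$ be the $k$-dimensional linear subspace parallel to it. Each point of $E'$ is within $2R_0$ of $e^{\fa^+}a$ and within $2\theta R$ of $Z$. Hence, for each $H\in\Delta$, there are $H^+\in\fa^+$ and $z\in Z$ with
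\begin{equation}\label{eq:H}
\|H\|\le2\rho,\qquad\|H-H^+\|\le2R_0,\qquad d(z,e^{H^+}a)=O(\theta R).
\end{equation}

\emph{Step 2: the curve moves transversally to $T$.} Apply Lemma~\ref{le:distort}(ii) to the initial arc of $\beta$ that ends when the distance from $a$ first equals $\sigma$. We have $\ln(e+\ell)\le\theta\sigma$. So, if $C_1$ is large, this arc contains a point $x=ne^Qa$ with
\[
c\sigma\le\|Q\|\le d(a,x)\le\sigma .
\]
In particular $d(na,a)\le2\sigma$.

Let $H\in\Delta$, take $H^+$ and $z$ as in \eqref{eq:H}, and put $X:=H^++2\kappa\sigma H_*$ and $y:=e^Xa$. Then $\|X-H\|=O(\sigma)$, $\|X\|=O(\rho)$ and $d(y,z)=O(\theta R)$. Lemma~\ref{le:distort}(i) gives $d(ny,y)=O(1)$, and $d(x,ny)=\|X-Q\|$. Therefore
\[
d^2(x,y)-d^2(a,y)=\|X-Q\|^2-\|X\|^2+O(\rho)=-2\langle H,Q\rangle+O(\sigma^2+\rho).
\]
On the other hand, \eqref{eq:quad} and \eqref{eq:hyp} give
\[
|d^2(x,y)-d^2(a,y)|\le|d^2(x,z)-d^2(a,z)|+2\sigma d(y,z)=O(\varepsilon'\delta\rho+\theta R\sigma).
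\]
By \eqref{eq:scales} and \eqref{eq:scales2}, it follows that $\langle H,Q\rangle=O(\theta R\sigma)$ for all $H\in\Delta$. Comparing antipodal points of $\Delta$ shows that the orthogonal projection of $Q$ onto $T$ has norm $O(\theta\sigma)$. Hence $\dist(Q,T)\ge c\sigma$ if $C_1$ is large.

\emph{Step 3: the new disc.} The segment $[a,x]$ lies in $\Cv'$ and in some maximal flat. By Lemma~\ref{le:cover}(i) and convexity, it splits into at most $w$ subsegments, each within $R_0$ of a maximal flat asymptotic to $\fc$. The increments of $\pi$ over these subsegments add up to $Q$. So for one of them, say $[x_1,x_2]$, the vectors $Q_i:=\pi(x_i)$ satisfy
\begin{equation}\label{eq:Q}
\dist(Q_2-Q_1,T)\ge c\sigma,\qquad\|Q_i\|\le\sigma .
\end{equation}
Let $n'e^{\fa}a$ be the corresponding flat. Then $d(x_i,n'e^{Q_i}a)\le2R_0$, and so $d(n'a,a)=O(\sigma)$.

The function $\phi(X):=\dist(n'e^Xa,\Cv')$ is convex and $1$-Lipschitz on $\fa$, and $\phi(Q_i)\le2R_0$. For $H\in\Delta$, \eqref{eq:asym} and \eqref{eq:H} give
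\[
\phi(Q_i+H)\le\sigma+2R_0+d(n'e^{H^+}a,e^{H^+}a)+d(e^{H^+}a,z)=O(\theta R).
\]
By convexity and \eqref{eq:scales}, $\phi(Q_i+\lambda H)\le2R_0+O(\theta\lambda R)=O(\theta\lambda R)$. Hence
\[
\phi=O(\theta\lambda R)\quad\text{on}\quad\Pi:=[Q_1,Q_2]+\lambda\Delta .
\]
By \eqref{eq:Q} and $\lambda R\le\sigma$, the cylinder $\Pi$ contains a Euclidean $(k+1)$-disc of radius $R':=c_2\lambda R$, where $c_2\in(0,1]$ depends only on $\M$. Its image under $X\mapsto n'e^Xa$ is a $(k+1)$-disc. This disc lies within $O(\theta R')$ of $\Cv'$ and within $O(\sigma)=O(\theta\delta)$ of $a$. Finally, \eqref{eq:scales} gives $c_2\varepsilon'\delta/\theta\le R'\le\sigma\le2\delta$. For large $C_1$, all the conditions of $(k+1,\varepsilon',C_1\theta)$-thickness in $\B(a,2\delta)$ hold.
\end{proof}

For $k=r$ the lemma says that no curve satisfies \eqref{eq:hyp}. We now run a downward induction on $k$.

\begin{theorem}\label{thm:ltg}
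There is $A\ge1$, depending only on $\M$, with the following property. Let $\Lambda\ge e$, and let $\gamma:[0,L]\to\M$ be a descent curve such that
\begin{equation}\label{eq:local}
|J|\le\Lambda\,\delta(J)\qquad\text{for every interval $J$ with }\delta(J)\le A\ln\Lambda .
\end{equation}
Then $L\le A\Lambda\,\delta([0,L])$.
\end{theorem}
\begin{proof}
Put $\theta_k:=C_1^{k-r-1}$, $\varepsilon_0:=1$ and $\varepsilon_{k+1}:=\theta_k^2\varepsilon_k^2/2$. Define
\[
A_{r+1}:=1,\qquad A_k:=2A_{k+1}\Bigl(\frac{2(3/\theta_k)^r}{\varepsilon_{k+1}}+6\Bigr),\quad 0\le k\le r .
\]
Since $\ln(e+2A_0\Lambda x)\le\ln\Lambda+\ln(e+2A_0x)$, we can choose $A\ge A_0$ such that
\begin{equation}\label{eq:A}
\ln(e+2A_0\Lambda x)\le\varepsilon_{r+1}x\qquad\text{whenever }\Lambda\ge e\text{ and }x\ge A\ln\Lambda .
\end{equation}
We prove the following claim for $k=r+1,r,\dots,0$.
\begin{quote}
$(P_k)$\quad If $I=[u,v]$ and $\Cv_v$ is $(k,\varepsilon_k,\theta_k)$-thick in $\B(\gamma(v),\rho)$ for some $\rho\ge\delta(I)$, then $|I|\le A_k\Lambda\,\delta(I)$.
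\end{quote}
The claim $(P_{r+1})$ is vacuous. The hypothesis of $(P_0)$ always holds, so $(P_0)$ implies the theorem.

Assume $(P_{k+1})$, and let $I$ be as in $(P_k)$. Let $Z\subset\Cv_v$ be the set given by Lemma~\ref{le:key}. Put $\Lambda':=2A_{k+1}\Lambda$ and $v_0:=v$. Given $v_{j-1}$, let $v_j$ be the largest $s\in[u,v_{j-1})$ for which $[s,v_{j-1}]$ has length exactly $\Lambda'$ times its chord. Stop if there is no such $s$. This makes sense, because the ratio of length to chord is continuous in $s$ and, by \eqref{eq:local}, is at most $\Lambda$ near $v_{j-1}$.

Write $J_j:=[v_j,v_{j-1}]$ and $\delta_j:=\delta(J_j)$. By \eqref{eq:local}, $\delta_j>A\ln\Lambda$, so the process stops at some $v_m$. The remaining interval $[u,v_m]$ has length at most $\Lambda'$ times its chord. With $\Sigma:=\sum_{j=1}^m\delta_j$, we obtain from \eqref{eq:chord}
\begin{equation}\label{eq:sum}
|I|\le\Lambda'\bigl(\Sigma+2\delta(I)\bigr).
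\end{equation}

Consider an index $j<m$ with $\delta_{j+1}\le2\delta_j$. We have $|J_{j+1}|>A_{k+1}\Lambda\delta_{j+1}$. By $(P_{k+1})$, the set $\Cv_{v_j}$ is therefore not $(k+1,\varepsilon_{k+1},\theta_{k+1})$-thick in $\B(\gamma(v_j),2\delta_j)$. This set contains $\Cv_v$ and the arc $\gamma(J_j)$, which lies in $\B(\gamma(v),\rho)$. So the arc violates \eqref{eq:hyp}. The first inequality in \eqref{eq:hyp} holds by \eqref{eq:A}. Hence, for some $z\in Z$, the nonincreasing function $d(\gamma(\cdot),z)$ drops by more than $\varepsilon_{k+1}\delta_j$ on $J_j$.

Each of these functions drops by at most $\delta(I)$ on all of $I$. So the indices just considered contribute at most $(3/\theta_k)^r\delta(I)/\varepsilon_{k+1}$ to $\Sigma$. The indices $j<m$ with $\delta_{j+1}>2\delta_j$ contribute at most $\Sigma/2$, and the index $m$ contributes at most $2\delta(I)$. Thus
\[
\Sigma\le\Bigl(\frac{2(3/\theta_k)^r}{\varepsilon_{k+1}}+4\Bigr)\delta(I),
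\]
and \eqref{eq:sum} gives $(P_k)$.
\end{proof}

\subsection{Polygons of logarithmic diameter}\label{sec:small}

It remains to verify \eqref{eq:local} for $\tau$-polygons, with $\Lambda$ of order $1/\tau$. For very short arcs we use a result of Ohta \cite[Theorem 3.3 and (3.8)]{Ohta}. Call a curve \emph{self-contracted} if $d(\gamma(s_2),\gamma(s_3))\le d(\gamma(s_1),\gamma(s_3))$ for $s_1\le s_2\le s_3$. Ohta proved that such a curve, with image $\Xi$ in an $n$-dimensional Hadamard manifold, has length at most
$C_n\sigma^{-n}\operatorname{vol}\B(\Xi,\sigma)\operatorname{diam}\Xi$ for every $\sigma>0$. Descent curves are self-contracted. Taking $\sigma=\delta(J)$ and using \eqref{eq:chord}, we get
\begin{equation}\label{eq:ohta}
|J|\le C\,\delta(J)\qquad\text{whenever }\delta(J)\le1 .
\end{equation}

For a $\tau$-polygon with chord $D\ge1$, the argument behind \eqref{eq:known} gives length $O(D^2/\tau)$. The next proposition gains a factor $\ln(1/\tau)$, which is exactly what \eqref{eq:local} requires.

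\begin{proposition}\label{pr:small}
There are $\tau_0\in(0,1)$ and $C_2\ge1$, depending only on $\M$, such that for $\tau\le\tau_0$ every $\tau$-polygon of length $L$ and chord $D\le\ln^2(1/\tau)$ satisfies
\[
L\le C_2\,\frac D\tau\,\max\Bigl\{1,\frac{D}{\ln(1/\tau)}\Bigr\}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:ohta} we may assume $D\ge1$, and then we may assume $L\ge1/\tau$. Throughout, $\tau$ is small and $T:=\ln(1/\tau)$. Let $z:=\gamma(L)$, and let $\Hs$ be the Hessian of $\frac12d^2(\cdot,z)$. The polygon lies in $\B(z,D)$, where $\|\Hs\|+\|\nabla\Hs\|\le CD$ by Lemma~\ref{le:smooth}(ii). Put $\tilde\gamma:=\log_z\gamma$ and, away from the vertices,
\[
g(s):=\langle\gamma'(s),\log_{\gamma(s)}z\rangle,\qquad b(s):=\langle\Hs\gamma'(s),\gamma'(s)\rangle .
\]
Then $g\ge0$, $b\ge0$ and $\int_0^Lg=D^2/2$. On each edge, $g'=-b$.

\emph{Step 1: $\tilde\gamma$ moves slowly most of the time.} Let $s<u$, where $s$ is not a vertex, and put
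\[
\psi(h):=\bigl\langle\gamma'(s),\log_{\gamma(s)}\exp_z(h\tilde\gamma(u))\bigr\rangle,\qquad h\in[0,1].
\]
Since $[z,\gamma(u)]\subset\Cv_u$, we have $\psi\ge0$. Also $\psi(0)=g(s)$, and $|\psi''|\le CD^2$ by Lemma~\ref{le:smooth}(i). The equality of the mixed partial derivatives of $\frac12d^2$ gives $\psi'(0)=\langle\tilde\gamma'(s),\tilde\gamma(u)\rangle$. Taylor's formula at $h=L^{-1/2}$ now yields
\[
\langle\tilde\gamma'(s),\tilde\gamma(u)\rangle\ge-\sqrt L\,g(s)-CD^2/\sqrt L .
\]
So the negative part of the left side has integral $O(D^2\sqrt L)$ over $s\in[0,u]$. The left side itself has integral $\langle\tilde\gamma(u)-\tilde\gamma(0),\tilde\gamma(u)\rangle\le2D^2$. Hence
\begin{equation}\label{eq:var}
\int_0^u|\langle\tilde\gamma'(s),\tilde\gamma(u)\rangle|\,ds\le CD^2\sqrt L\qquad\text{for all }u\in[0,L].
\end{equation}

Put $\eta:=\tau^{1/8}$. For $1\le j\le L/\eta$, let $\omega_j$ be the increment of $\tilde\gamma$ over $J_j:=[(j-1)\eta,j\eta]$. Applying \eqref{eq:var} at both ends of $J_j$ gives
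\[
\sum_{i<j}|\langle\omega_i,\omega_j\rangle|\le CD^2\sqrt L .
\]
Split $T_z\M\setminus\{0\}$ into $O(1)$ cones of angular diameter at most $\pi/3$. In each cone, apply this inequality to the last $\omega_j$ of norm at least $\eta^2$. It follows that at most $CD^2\sqrt L\,\eta^{-4}$ indices have $\|\omega_j\|\ge\eta^2$. The ratio of this number to $L/\eta$ is at most $CT^4\tau^{1/8}$. So at least $L/(2\eta)$ indices have $\|\omega_j\|<\eta^2$.

\emph{Step 2: slow motion of $\tilde\gamma$ forces a large Hessian.} Fix an index with $\|\omega_j\|<\eta^2$. Let $p$ and $q$ be the initial and final points of $\gamma(J_j)$, and put $\xi:=\log_pq$. By \eqref{eq:ohta}, $c\eta\le\|\xi\|\le\eta$. By Lemma~\ref{le:smooth}(i),
\[
\|d(\log_z)_p\xi\|\le\|\omega_j\|+C\|\xi\|^2\le C\eta\|\xi\| .
\]
Using \eqref{eq:jacobi}, the bound $x/\sinh x\ge e^{-x}$ and Jensen's inequality, we obtain
\[
\exp\Bigl(-\frac{2\langle S\xi,\xi\rangle}{\|\xi\|^2}\Bigr)\le\frac{\|e^{-S}\xi\|^2}{\|\xi\|^2}\le C\eta^2 .
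\]
Since $x\coth x\ge x$, this gives $\langle\Hs_p\xi,\xi\rangle\ge\langle S\xi,\xi\rangle\ge cT\eta^2$.

Now $\xi=\int_{J_j}\zeta$, where $\zeta:=(\log_p\gamma)'$. By \eqref{eq:jacobi}, $\zeta(s)$ differs by $O(\eta^2)$ from the parallel transport of $\gamma'(s)$ to $p$. Hence $b(s)\ge\langle\Hs_p\zeta(s),\zeta(s)\rangle-CD\eta$ on $J_j$. By the Cauchy--Schwarz inequality for the form $\Hs_p$,
\[
\int_{J_j}b\ge\frac{\langle\Hs_p\xi,\xi\rangle}{\eta}-CD\eta^2\ge cT\eta .
\]
Summing over the indices found in Step 1, we get $\int_0^Lb\ge cTL$.

\emph{Step 3: a large Hessian forces progress.} Cut each edge of length at least $\tau$ into pieces with lengths in $[\tau,2\tau]$. On such a piece $[s_0,s_0+\ell]$ we have $g(s)\ge\int_s^{s_0+\ell}b$, and $b$ is $CD$-Lipschitz. Therefore
\[
\int_{s_0}^{s_0+\ell}g\ge\int_{s_0}^{s_0+\ell}(s-s_0)\,b(s)\,ds\ge\frac\ell2\int_{s_0}^{s_0+\ell}b-CD\ell^3 .
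\]
At most two edges are shorter than $\tau$, and the integral of $b$ over them is $O(D\tau)$. Summing, we find
\[
\frac{D^2}2\ge\frac\tau2\int_0^Lb-CD\tau^2L\ge c\,\tau TL .
\]
Thus $L\le CD^2/(\tau T)$, as required.
\end{proof}

Combining the two scales gives the length bound.

\begin{theorem}\label{thm:length}
Every $\tau$-polygon with chord $D$ has length at most $C\max\{1,1/\tau\}D$.
\end{theorem}
\begin{proof}
Put $\Lambda:=2AC_2/\tau$. There is $\tau_1\le\tau_0$, depending only on $\M$, such that for $\tau\le\tau_1$ we have $\Lambda\ge e$ and
\[
A\ln\Lambda\le2A\ln(1/\tau)\le\ln^2(1/\tau).
\]
For these $\tau$, Proposition~\ref{pr:small} applied to subarcs gives \eqref{eq:local}. Theorem~\ref{thm:ltg} then bounds the length by $2A^2C_2D/\tau$. If $\tau>\tau_1$, the polygon is also a $\tau_1$-polygon, so its length is at most $2A^2C_2D/\tau_1$.
\end{proof}

\section{Iteration complexity analysis}\label{sec:complexity}

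We now return to RB-PPM. Section~\ref{sec:sym} determines its worst-case termination time on symmetric spaces. Section~\ref{sec:flip} constructs a manifold with cocompact isometry group on which that time is quadratic.

\subsection{Linear termination on symmetric spaces}\label{sec:sym}

\begin{theorem}\label{thm:upper}
Let $\M$ be a symmetric Hadamard manifold. There is $C>0$, depending only on $\M$, such that every run of RB-PPM with radii $t_k\ge\tau>0$ and $p_m\notin\Omega^*$ satisfies
\[
\sum_{k=0}^{m-1}t_k\le C\max\{1,1/\tau\}\,d_0 .
\]
In particular, for $t_k\equiv t$ the method reaches $\Omega^*$ in at most $1+Cd_0/\min\{t,t^2\}$ iterations.
\end{theorem}
\begin{proof}
Write $\M=\R^j\times\M_0$, where $\M_0$ is of noncompact type or a point. Then $\M$ is a closed convex subset of $(\mathbb H^2)^j\times\M_0$, which is of noncompact type. Distances and convex hulls are the same in both spaces. By Lemma~\ref{le:polygon}, $p_0\cdots p_m$ is a $\tau$-polygon of length $\sum_{k<m}t_k$ and chord at most $2d_0$. Apply Theorem~\ref{thm:length}.
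\end{proof}

For lower bounds we need convex functions with prescribed iterates. The next lemma is a discrete relative of the Euclidean realization theorem in \cite{DL}. It lists the points in reverse order, starting from the minimizer.

\begin{lemma}\label{le:realize}
Let $\M$ be any Hadamard manifold, and let $q_0,\dots,q_K\in\M$ satisfy $d(q_k,q_{k+1})=t$. Suppose that for each $1\le k<K$ there are a convex set $U_k\supset\{q_0,\dots,q_k\}$, a Lipschitz convex function $g_k:U_k\to\R$ and a positive multiple $v_k$ of $\log_{q_k}q_{k+1}$ such that
\begin{enumerate}
\item $g_k(q_j)<g_k(q_k)$ for all $j<k$;
\item $g_k(q)\ge g_k(q_k)+\langle v_k,\log_{q_k}q\rangle$ for all $q\in U_k$.
\end{enumerate}
Then there is a Lipschitz convex function $f:\M\to\R$ with $\Omega^*=\{q_0\}$ for which RB-PPM with radius $t$, started at $q_K$, produces $q_{K-1},\dots,q_0$.
\end{lemma}
\begin{proof}
Extend $g_k$ to $\M$ by $q\mapsto\inf_{q'\in U_k}\{g_k(q')+L_kd(q,q')\}$, where $L_k$ exceeds $\|v_k\|$ and the Lipschitz constant of $g_k$. The extension is Lipschitz, and it is convex because $d$ is jointly convex. By \eqref{eq:log}, it satisfies (ii) on all of $\M$.

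Put $f_0:=d(\cdot,q_0)$ and
\[
f_k:=\max\bigl\{f_{k-1},\ f_{k-1}(q_k)+\lambda_k\bigl(g_k-g_k(q_k)\bigr)\bigr\}.
\]
By (i), we can take $\lambda_k>0$ so large that $f_k=f_{k-1}$ at $q_0,\dots,q_k$. Let $f:=f_{K-1}$. Then $f\ge f_k$, with equality at $q_k$. Hence $q_0$ is the only minimizer of $f$, and for $1\le k<K$,
\[
f(q)\ge f(q_k)+\lambda_k\langle v_k,\log_{q_k}q\rangle\qquad\text{for all }q\in\M .
\]
For $q\in\B(q_{k+1},t)$, \eqref{eq:log} gives $2\langle\log_{q_k}q_{k+1},\log_{q_k}q\rangle\ge d^2(q_k,q)$. So $q_k$ is the only minimizer of $f$ on that ball.
\end{proof}

The matching lower bound uses a chain of right angles in a hyperbolic plane. Related chains give lower bounds for first-order methods in \cite{CB}.

\begin{theorem}\label{thm:sharp}
Let $\M$ be a symmetric Hadamard manifold that is not flat. There are $c,C>0$ such that, for all $t>0$ and $D\ge C\max\{t,\ln(e/t)\}$,
\[
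\frac{cD}{\min\{t,t^2\}}\le\KK(D,t)\le\frac{CD}{\min\{t,t^2\}} .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, and for $t\ge1$ the lower bound is in \eqref{eq:known}. Let $t<1$. The manifold contains a totally geodesic plane of constant curvature $-\mu^2<0$. We model it by the upper half-plane with metric $(dx^2+dy^2)/(\mu y)^2$. Put $s:=\mu t$, and define $q_k=(x_k,y_k)$ by
\[
q_0:=(0,1),\qquad q_{k+1}:=\bigl(x_k+y_k\tanh s,\ y_k/\cosh s\bigr).
\]
The segment $[q_k,q_{k+1}]$ has length $t$ and leaves $q_k$ horizontally.

For $\epsilon\ge0$, consider the perpendicular to the line $q_kq_{k+1}$ at the point at distance $\epsilon$ behind $q_k$. Let $P_\epsilon$ be the closed half-plane that it bounds and that does not contain $q_{k+1}$. The half-plane $P_0=\{x\le x_k\}$ contains $q_0,\dots,q_{k-1}$ in its interior. So for small $\epsilon>0$, the function $g_k:=\dist(\cdot,P_\epsilon)$ satisfies the hypotheses of Lemma~\ref{le:realize}.

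For every $K$ we thus obtain a run with $K$ iterations and $d_0=d(q_0,q_K)$. Summing a geometric series gives $x_K\le\coth(s/2)$. Passing through the point $(x_K,1)$, we find
\[
\mu d_0\le2\operatorname{arcsinh}(x_K/2)+K\ln\cosh s\le C\ln(e/t)+K\mu^2t^2/2 .
\]
For $K:=\lfloor D/(\mu t^2)\rfloor$ and $D$ in the stated range, this gives $d_0\le D$ and $K\ge D/(2\mu t^2)$.
\end{proof}

\subsection{Quadratic termination time on a graph manifold}\label{sec:flip}

The manifold below is a graph manifold of the kind introduced by Gromov \cite{Gromov} and called a flip manifold in \cite{KL}. The trajectory makes a quarter turn in each of a sequence of flat planes. Paths of this shape are familiar from the quadratic divergence of graph manifolds \cite{Gersten,KL}. The new point is that a convex function can force RB-PPM to follow one.

\begin{theorem}\label{thm:flip}
There is a closed $C^\infty$ Riemannian three-manifold of nonpositive sectional curvature whose universal cover $\M$ satisfies
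\[
\KK(D,t)\ge\frac{cD^2}{\max\{t,t^2\}}\qquad\text{for all }t>0\text{ and }D\ge C\max\{1,t\}.
\]
The bound is realized by Lipschitz convex functions with a unique minimizer.
\end{theorem}
\begin{proof}
\emph{Step 1: the manifold.} Let $\Sigma$ be a torus with two open discs removed. Give it a smooth metric of nonpositive curvature in which both boundary circles have flat product collars of circumference $1$. To obtain such a metric, start from a twice-punctured hyperbolic torus. In both cusps, replace the warping function $e^{-u}$ by the same positive convex function that is eventually constant. Then truncate and rescale.

Let $\bar\omega$ be a shortest arc between the boundary circles $\partial^-$ and $\partial^+$. It is simple and perpendicular to both. Give each circle an arclength coordinate $y\in\R/\mathbb Z$ that vanishes on $\bar\omega$, with both coordinates increasing towards the same side of $\bar\omega$. In $(\R/\mathbb Z)\times\Sigma$, glue the point $(x,y)$ over $\partial^+$ to the point $(y,-x)$ over $\partial^-$. Because the collars are flat, the result is a closed smooth manifold of nonpositive curvature. Let $\M$ be its universal cover.

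Let $Y$ be the universal cover of $\Sigma$. Fix a lift $\omega$ of $\bar\omega$, joining boundary lines $\ell^-$ and $\ell^+$. It cuts $Y$ into two convex parts. Let $y:Y\to\R$ be the signed distance from $\omega$. Then $y_+$ and $|y|$ are convex, and $y$ is a flat coordinate in the collars of $\ell^\pm$.

The manifold $\M$ is a tree of copies of $\R\times Y$ glued along totally geodesic planes. It contains a chain of such copies $B_j$, $j\in\mathbb Z$, with coordinate functions $x_j,y_j$, in which the plane $F_j:=\R\times\ell^+$ of $B_j$ is the plane $\R\times\ell^-$ of $B_{j+1}$, and
\begin{equation}\label{eq:glue}
x_{j+1}=y_j,\qquad y_{j+1}=-x_j\qquad\text{on }F_j .
\end{equation}
The sets $U:=\bigcup_jB_j$ and $B_{\le j}:=\bigcup_{i\le j}B_i$ are convex.

\emph{Step 2: a convex subset.} No two distinct lifts of $\bar\omega$ join the same pair of boundary lines. Otherwise they would bound a rectangle in $Y$, which is flat by the Gauss--Bonnet theorem. This rectangle would project onto $\Sigma$, since $\Sigma\setminus\bar\omega$ is connected, and $\Sigma$ is not flat.

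Consider the lift of $\bar\omega$ through the point $y=1$ of $\ell^-$, and the lift through the point $y=-1$ of $\ell^+$. Cut $Y$ along both, and let $Y'$ be the closed piece containing $\omega$. It is convex, and by the preceding paragraph
\[
Y'\cap\ell^-=\{y\le1\},\qquad Y'\cap\ell^+=\{y\ge-1\}.
\]
Let $\mathcal D\subset U$ be the union of the sets $[-1,\infty)\times Y'\subset B_j$. By \eqref{eq:glue}, the pieces in $B_j$ and $B_{j+1}$ meet $F_j$ in the same quadrant $\{x_j\ge-1,\ y_j\ge-1\}$. Near $F_j$, the set $\mathcal D$ is the flat product of this quadrant with an interval. So $\mathcal D$ is closed, connected and locally convex, hence convex.

\emph{Step 3: the trajectory.} Let $b\in\ell^+$ be the point $y=3$, let $b'$ be its projection onto $\ell^-$, and put $h:=d(b,b')$ and $y_*:=y(b')$. Distinct perpendiculars to $\ell^-$ are disjoint. So $0<y_*<1$ and $[b',b]\subset Y'$. Choose $\lambda\in(0,h+t]$ such that $\sqrt{\lambda^2+h^2}$ is an integer multiple of $t$.

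Put $T:=\max\{1,t\}$, fix an integer $m\ge1$, and put $X_0:=3mT$. For $j=0,\dots,m-1$ we build a path in $B_j$ that starts at $(X_j,b')$ and has two parts.

The \emph{crossing} is the geodesic from $(X_j,b')$ to $(X_j+\lambda,b)$, cut into edges of length $t$.

The \emph{turn} lies in the Euclidean plane $F_j$, where we use the position vector $P:=(x_j+2,\,y_j-2)$. It starts at $P_0=(X_j+\lambda+2,\,1)$. Given $P_i$ in the open first quadrant, choose a unit vector $u_i$ in the open second quadrant with $0<\langle u_i,P_i\rangle\le t/2$, and put $P_{i+1}:=P_i+tu_i$. If this edge would reach or cross the line $x_j=-y_*$, rotate $u_i$ towards $(0,1)$ until the edge ends exactly on that line, and stop. The last $u_i$ still lies in the open second quadrant and satisfies $\langle u_i,P_i\rangle>0$.

The turn is monotone in both coordinates and $\|P_i\|$ increases, so $it\le2\|P_i\|$. Before the last edge we therefore have
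\[
\|P_i\|^2\le\|P_0\|^2+2it^2\le\|P_0\|^2+4t\|P_i\|,
\]
and hence $\|P_i\|\le\|P_0\|+4t$. So the turn stops, at a point with $\|P_0\|<\|P\|\le\|P_0\|+5t$. Write this point as $(x_j,y_j)=(-y_*,X_{j+1})$. Then
\begin{equation}\label{eq:X}
X_j+\lambda<X_{j+1}\le X_j+CT .
\end{equation}
By \eqref{eq:glue}, it is the point $(X_{j+1},b')$ of $B_{j+1}$, and the construction continues.

Let $q_0,\dots,q_K$ be the vertices of the whole path, in order. They lie in $\mathcal D$. Each turn has length at least $X_0$. The arcs $\{0\}\times\omega\subset B_j$ join up to form a curve, and we can connect $q_0$ to $q_K$ through it. With \eqref{eq:X}, this gives
\begin{equation}\label{eq:count}
K\ge3m^2T/t,\qquad d(q_0,q_K)\le X_0+X_m+Cm\le CmT .
\end{equation}

\emph{Step 4: the functions $g_k$.} We verify the hypotheses of Lemma~\ref{le:realize}.

Suppose first that $[q_k,q_{k+1}]$ belongs to the crossing of $B_j$. Define $\chi:U\to\R$ by $\chi:=|x_i|$ on $B_i$ when $i-j$ is even, and $\chi:=|y_i|$ on $B_i$ when $i-j$ is odd. By \eqref{eq:glue}, near each plane $F_i$ it is the absolute value of a flat coordinate. So $\chi$ is convex and $1$-Lipschitz. On $U_k:=U$ put
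\[
g_k:=\lambda\chi+h\dist(\cdot,B_{\le j-1}).
\]
At $q_k$, the gradient of $\chi$ is $\partial/\partial x_j$, and the unit tangent $\nu$ of $[b',b]$ is a subgradient of the distance term. The vector $\lambda\,\partial/\partial x_j+h\nu$ points along the crossing, so (ii) holds.

On the path built in $B_i$, both $|x_i|$ and $|y_i|$ are less than $X_{i+1}$, except at the last vertex, where $y_i=X_{i+1}$. The numbers $X_i$ increase, and $\chi$ increases strictly from $X_j$ along the crossing of $B_j$. So $\chi$ is strictly smaller at all earlier vertices than at $q_k$. The distance term is no larger there, so (i) holds.

Suppose next that $[q_k,q_{k+1}]$ belongs to the turn in $F_j$ and has direction $u=(-\alpha,\beta)$, where $\alpha,\beta>0$. On $U_k:=\mathcal D\cap B_{\le j}$ put
\[
g_k:=\bigl(\beta(y_j-2)_+-\alpha(x_j+2)\bigr)_+\ \text{ in }B_j,\qquad g_k:=0\ \text{ in }B_{\le j-1}.
\]
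On $\mathcal D\cap F_{j-1}$ we have $y_j\le1$ and $x_j\ge-1$, so $g_k$ vanishes near this set. Hence $g_k$ is locally convex, and so convex, and it is Lipschitz. Near $q_k$ it equals the positive affine function $\langle u,P\rangle$ of the flat coordinates. This gives (ii) with $v_k=u$.

Any two directions of the turn have positive inner product. So $\langle u,P\rangle$ increases strictly along the turn, which gives (i) for its earlier vertices. Along the crossing of $B_j$, the convex function $g_k$ starts at $0$ and ends at a value at most $g_k(q_k)$. It is therefore less than $g_k(q_k)$ before the end of the crossing. On the earlier blocks it vanishes. So (i) holds.

By Lemma~\ref{le:realize}, some run of RB-PPM takes $K$ iterations and has $d_0=d(q_0,q_K)$. Taking $m:=\lfloor D/(CT)\rfloor$ in \eqref{eq:count} gives $d_0\le D$ and $K\ge cD^2/(tT)$.
\end{proof}

\section{Final remarks}\label{sec:final}

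For radii $t\ge1$, both bounds in \eqref{eq:known} give the true order on some fixed manifold with cocompact isometry group. The lower bound does so on every symmetric space, and the upper bound on a graph manifold. The linear bound uses only that each iterate is the projection of the previous one onto a member of a nested family of closed convex sets. Theorem~\ref{thm:length} therefore also applies to the Riemannian proximal point method \cite{FO}, for as long as its steps have length at least $\tau$.

We have not tried to optimize the constant in Theorem~\ref{thm:upper}. The recursion for $\varepsilon_k$ alone makes it doubly exponential in the rank. Some growth with the rank is unavoidable, because the Euclidean examples of \cite{RL} can be placed in a maximal flat. The correct rate of growth remains open. So does the order of $\KK(D,t)$ in the range $1\ll D\ll\ln(1/t)$, which Theorem~\ref{thm:sharp} excludes.

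Two natural classes lie between our positive and negative results. We do not know whether termination is linear on every homogeneous Hadamard manifold, or on the universal cover of every closed real-analytic manifold of nonpositive curvature. Lemma~\ref{le:cover} is not available for these classes, and the metric in Theorem~\ref{thm:flip} is neither homogeneous nor analytic.

\end{document}
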